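# Costly Evidence and the Limits of Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender covertly and flexibly acquires costly evidence about a continuously distributed state, then decides whether to take it to a certifier. The certifier can offer evidence-contingent menus of fees, rebates and grades, but cannot hide that the sender applied. We characterize the outcomes that it can approximate in every equilibrium. Suppose that costs are posterior-mean measurable, smooth and strictly convex, and that the sender's payoff increases in the market's expectation. Then any information structure can be acquired and transmitted, and the only restriction is an explicit floor on the sender's payoff. This yields a monopolist certifier's exact revenue guarantee at every level of costs. With a linear sender payoff and verifiable posteriors, we extend the characterization to all convex, Blackwell-monotone costs that satisfy two continuity conditions. These include mutual information and costs that are not posterior separable.

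***JEL Classifications:*** C72; D82; D83; D86

## 1 Introduction

This paper asks what a certification system can accomplish when the evidence it certifies must first be produced. A firm privately decides how to investigate its product and pays for the investigation. Only then does it decide whether to approach a certifier. The market prices the product on the basis of the certificate, or of its absence.

Whitmeyer and Zhang (2022a), henceforth WZ, study this situation when the certifier publishes the evidence for a flat fee. Their findings are pessimistic. With no fee, the sender learns nothing. With a positive fee, her signal has at most two realizations, and as learning becomes cheap the outcome approaches the worst equilibrium of the free-learning game. They close by asking how a certifier would use fees and other instruments, such as coarse grades.

Behind that question is a broader one. Which limits on disclosure come from costly, covert learning itself, and which come from a particular institution? We let the certifier offer any compact menu of evidence-contingent fees, possibly negative, and lotteries over truthful certificates and finitely many grades. The market sees whether the sender applied. An outcome is *attainable* if the certifier can approximate it in every equilibrium, possibly by drawing its mechanism in a public lottery.

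Exactly one limit remains. Let the prior be atomless with full support and mean $\mu$. Let $v$ be the sender's strictly increasing payoff from the market's expectation, and let $\kappa\int c\,dG$ be the cost of a distribution $G$ of posterior means. Define
$$
\rho=\inf_{z\in(0,1)}\Big\{v(z)+\kappa\big[c(\mu)-c(z)-c'(z)(\mu-z)\big]\Big\}.
$$
Theorem 4.1 states that *the sender can be made to acquire and transmit $G$, with payoff $u$, if and only if $u\ge\rho$.* The floor $\rho$ is the same for every $G$.

The floor measures a limit to skepticism. For silence to mean $z$, the sender must find it worthwhile to learn $z$ before keeping silent. She could instead skip the investigation with some probability and keep silent anyway. Deterring this leaves her a rent, which is the second term in the formula. A more pessimistic reading of silence lowers her outside option but raises this rent.

The harder half of the theorem is that nothing else matters, even though the certifier cannot select the equilibrium. We construct a ladder of grades that the sender may buy whatever her evidence. A prize for rare, excellent evidence puts every grade on the equilibrium path. This forces the applicants to separate, and they pay for the separation in fees. Rebates then determine what the sender learns.

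The theorem answers WZ's question for this class of instruments. A monopolist can guarantee the sender's value in the costly persuasion problem, less $\rho$. When $v(a)=a$ this is $\mu-\rho$. The same number is then the budget available to a benevolent certifier, which can finance any information structure that costs less.

The argument does not depend on the form of the cost. With a linear sender payoff and verifiable posteriors, Theorem 5.1 characterizes the attainable outcomes for convex, Blackwell-monotone, suitably continuous cost functionals. The sender's rent is the marginal cost of running her experiment more often, less its average cost.

Related work follows. Section 2 describes the model and Section 3 derives the floor. Section 4 contains the main theorem and its consequences, Section 5 treats general costs, and Section 6 concludes. Appendix A defines equilibrium, and Appendix B collects the remaining proofs.

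### 1.1 Related Work

Our learning technology is that of WZ. DeMarzo, Kremer and Skrzypacz (2019) show that, when tests are equally costly, equilibrium minimizes the value of non-disclosure. The formula for $\rho$ can be read as a counterpart of their minimum principle in which pessimism has a price. Shishkin (2022) and Escudé (2023) study flexible but free evidence acquisition.

The closest design problems concern monopoly certifiers. In Lizzeri (1999), a certifier facing an informed seller has an equilibrium in which it takes the entire surplus and reveals nothing. Ali, Haghpanah, Lin and Siegel (2022) evaluate a test and two fees by their worst equilibrium. Gan and Li (2024) do the same for evidence-dependent menus of disclosure probabilities. With those instruments the full surplus cannot be guaranteed. We borrow their criterion, and their idea of using an attractive offer to break bad equilibria. Our instruments differ from theirs, and our sender chooses and pays for her own signal.

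Asseyer and Weksler (2024) and Celik and Strausz (2026) study certification design with common values and with screening, respectively. Whitmeyer and Zhang (2026) study mediation with exogenous evidence.

Several ingredients of the proofs have antecedents. Rewarding verifiable posteriors so as to offset their cost is familiar from Rappoport and Somma (2017) and Yoder (2022). Whitmeyer and Zhang (2022b) analyze an agent who may quit after learning, with an exogenous outside option. Diluted experiments appear in Pomatto, Strack and Tamuz (2023).

Our ladder produces the separating outcome of Riley (1979). Its prize does the work that the D1 refinement does in Cho and Kreps (1987) and Cho and Sobel (1990). The use of rare events to remove equilibria is in the spirit of Abreu and Matsushima (1992). To our knowledge, both the floor and the characterizations are new.

## 2 The Model

The state $\theta\in[0,1]$ has an atomless prior $F$ with full support and mean $\mu$. The receiver (he) has payoff $-(a-\theta)^2$, so his action $a$ is his posterior mean. The sender (she) obtains $v(a)$, less fees and learning costs. The function $v$ is continuous and strictly increasing, with $v(0)=0$ and $v(1)=1$. WZ's case is $v(a)=a$.

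The sender covertly chooses a distribution $G$ of posterior means from $\mathcal M(F)$, the set of mean-preserving contractions of $F$. Its realization $x$ is her evidence. She pays
$$
C(G)=\kappa\int c\,dG .
$$
Here $\kappa>0$, and $c$ is continuous on $[0,1]$, strictly convex, differentiable on $(0,1)$, and zero at $\mu$. Write
$$
D(x,z)=c(x)-c(z)-c'(z)(x-z),\qquad \rho=\inf_{z\in(0,1)}\{v(z)+\kappa D(\mu,z)\}.
$$

A **mechanism** consists of a finite set of grades and a compact set of options $(x,\gamma,\lambda)$. Such an option is available to a sender with evidence $x$. She pays the fee $\gamma\in\mathbb R$, and the lottery $\lambda$ then publishes either a grade or $x$ itself.

The sender may instead stay silent. She then pays nothing, and the receiver observes $m_\varnothing$. This message is not a grade, so the receiver knows whether she applied. WZ's flat fee is the mechanism that publishes every $x$ at the same price.

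Play proceeds as follows.

1. The mechanism is announced. It may be drawn from a public lottery with finite support, in which case outcomes are averaged over the draw.
2. The sender chooses $G$ and observes $x$.
3. She takes an available option or stays silent.
4. The receiver sees only the published message, and acts.

Equilibrium is defined in Appendix A. We measure the distance between distributions by $\int|G-G'|\,dx$, which metrizes weak convergence.

A pair $(G,u)\in\mathcal M(F)\times\mathbb R$ is **attainable** if, for every $\varepsilon>0$, there is a lottery over mechanisms such that in *every* equilibrium:

* the distribution of the evidence is within $\varepsilon$ of $G$;
* the evidence is transmitted, in that $\mathbb E|a-x|\le\varepsilon$; and
* the sender's payoff is within $\varepsilon$ of $u$.

The attainable set is closed and convex. The certifier's revenue at $(G,u)$ is $\int v\,dG-C(G)-u$.

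## 3 The Sender's Floor

An **$\varepsilon$-equilibrium** is an equilibrium of the game in which the sender must be silent with probability at least $\varepsilon$. She is free to choose the evidence at which she meets this quota. Ordinary equilibria correspond to $\varepsilon=0$.

**Lemma 3.1.** *In any $\varepsilon$-equilibrium of any mechanism, if silence has positive probability, the sender's payoff is at least $\rho$.*

*Proof.* Let $u$ be her payoff, $C$ her learning cost, and $y>0$ the probability of silence. Pooling the silent realizations is feasible and $c$ is strictly convex, so she is silent at a single value $z$. The receiver answers silence with $z$, and $z\in(0,1)$ because $F$ is atomless.

Consider the following deviation. With probability $t$ she learns nothing and stays silent, and she pools this event with the realization $z$. Otherwise she plays as before. The quota is still met. Silence now has probability $y_t=(1-t)y+t$ and mean $z_t=z+(t/y_t)(\mu-z)$. The new cost is $C_t=(1-t)(C-\kappa yc(z))+\kappa y_tc(z_t)$, so as $t\downarrow0$,
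$$
\frac{C-C_t}{t}-C=-\kappa c(z)-\kappa\,\frac{c(z_t)-c(z)}{t/y_t}\ \longrightarrow\ \kappa D(\mu,z). \tag{1}
$$
Optimality requires $u\ge(1-t)(u+C)+tv(z)-C_t$. Rearranging and using (1) gives $u\ge v(z)+\kappa D(\mu,z)$. ∎

When silence is off path, an extreme belief can hold the sender below $\rho$. The certifier cannot count on such a belief, because the quota can be taken to zero.

**Lemma 3.2.** *Every mechanism has an $\varepsilon$-equilibrium for each $\varepsilon\in[0,1)$. Any sequence of $\varepsilon$-equilibria with $\varepsilon\downarrow0$ has a subsequence that converges to an equilibrium. Along it, the sender's payoff and learning cost converge to their equilibrium values.*

The two lemmas give the following.

**Proposition 3.3.** *Every mechanism has an equilibrium in which the sender's payoff is at least $\rho$.*

## 4 Main Analysis

### 4.1 Attainable Outcomes

**Theorem 4.1.** *A pair $(G,u)\in\mathcal M(F)\times\mathbb R$ is attainable if and only if $u\ge\rho$.*

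Necessity follows from Proposition 3.3, applied to each mechanism in the lottery. Sufficiency rests on the following device.

For $n\ge2$, an **$n$-ladder** is a set of grades $k=0,\dots,n+1$ together with the tariff
$$
\gamma_n(k,x)=\frac kn\Big(1+\frac{1-x}{n}\Big).
$$
Higher grades cost more, and each step is very slightly cheaper for better evidence. Given the receiver's responses $a_k$, let
$$
L(x)=\max_k\{v(a_k)-\gamma_n(k,x)\}.
$$
Grade $0$ is free and $0\le\gamma_n(k,0)-\gamma_n(k,x)=kx/n^2\le2/n$. Hence $L$ is nondecreasing and
$$
0\le L(0)\le L(x)\le\min\{1,\,L(0)+2/n\}. \tag{2}
$$
Let $\omega$ be the modulus of continuity of $v^{-1}$.

**Lemma 4.2.** *Suppose that, in an equilibrium, the grades of an $n$-ladder go only to two groups:*

* *buyers, who have $x\le1-1/n$ and whose grade attains $L(x)$;*
* *winners, who have $x\ge1-1/n$, have total probability at most $p$, and receive every grade with positive probability.*

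*Then $\mathbb E\big[|a-x|\,;\ \text{a grade of the ladder is issued}\big]\le2\omega(2/n)+2p$.*

*Proof.* No buyer chooses grade $n+1$, which costs more than $1$. Suppose that a buyer with evidence $x$ chooses $k\le n$. The increment $\gamma_n(k+1,\cdot)-\gamma_n(k,\cdot)$ is strictly decreasing, so every buyer of grade $k+1$ has evidence at least $x$. So does every winner. Grade $k+1$ is on path, and therefore $a_{k+1}\ge x$.

The increment is at most $2/n$, so the optimality of $k$ gives $v(a_k)\ge v(x)-2/n$. Thus $(x-a)^+\le\omega(2/n)$ for buyers, while $(x-a)^+\le1$ for winners. By Bayes' rule, $x-a$ has mean zero on the ladder. Its expected absolute value there is consequently twice its expected positive part. ∎

The rest of the argument is in Appendix B.2, and runs as follows. Take $u>\rho$ and choose $\ell$ such that $s=u-\kappa D(\mu,\ell)$ exceeds $v(\ell)$. The certifier sells a ladder and gives every applicant the rebate $s+\kappa D(x,\ell)+b(x)$, where $b$ is small. Evidence above $1-1/n$ can also claim a prize, which comes with a random grade.

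The prize is large enough that the sender always looks for such evidence, and rare enough to cost almost nothing. Lemma 4.2 then says that the grades nearly reveal her evidence. By (2), they give every applicant nearly the same net value, which is no more than roughly the market value of the worst applicants.

The rebate covers the cost of learning, so the small term $b$ decides what she learns. We choose $b$ so that she acquires approximately $G$ and occasionally finds evidence near $0$. The net value of the ladder is then near zero.

Silence remains to be ruled out. If it meant less than $\ell$, or barely more, the rebate would beat it. If it meant some $z$ well above $\ell$, the sender would pool all evidence below $z$ into it. Every applicant would then have evidence of at least $z$, and even the lowest grade would beat silence.

### 4.2 The Certifier and the Receiver

The certifier's **revenue guarantee** $R^*$ is the supremum, over lotteries of mechanisms, of the infimum of its expected revenue across equilibria.

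**Corollary 4.3.** *The revenue guarantee is*
$$
R^*=\max_{G\in\mathcal M(F)}\Big\{\int v\,dG-C(G)\Big\}-\rho .
$$
*In particular, if $v(a)=a$, then $R^*=\sup_{z\in(0,1)}\{\mu-z-\kappa D(\mu,z)\}$.*

*Proof.* Theorem 4.1 gives the lower bound. For the upper bound, take the equilibrium of Proposition 3.3. Let $G$ and $G'$ be the distributions of $x$ and $a$. Since $G'$ is a contraction of $G$, revenue is $\int v\,dG'-C(G)-u\le\int v\,dG'-C(G')-\rho$. ∎

The maximum is the value of costly persuasion (Gentzkow and Kamenica, 2014). In effect, the certifier sells commitment power and keeps all of the proceeds above $\rho$.

In the linear case the maximizer is uninformative. For a given $c$, the guarantee then depends on the prior only through its mean. It is positive, because $D(\mu,z)=o(\mu-z)$ as $z\uparrow\mu$. It is nonincreasing in $\kappa$ and tends to the full surplus $\mu$ as $\kappa\downarrow0$. The sender is protected only by the cost of her own learning.

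Call a lottery over mechanisms **self-financing** if its expected revenue is nonnegative in every equilibrium.

**Corollary 4.4.** *Let $v(a)=a$. The supremum, over self-financing lotteries, of the receiver's worst equilibrium payoff is*
$$
\max\{\operatorname{Var}(G)-\operatorname{Var}(F):\ G\in\mathcal M(F),\ C(G)\le R^*\}.
$$
*Full revelation can therefore be approached without outside funds if and only if $C(F)\le R^*$.*

*Proof.* Play the equilibrium of Proposition 3.3 after each draw, and let $G'$ be the overall distribution of $a$. As above, revenue is at most $R^*-C(G')$, so $C(G')\le R^*$. The receiver obtains $\operatorname{Var}(G')-\operatorname{Var}(F)$.

Conversely, if $C(G)<R^*$, then sufficiently close approximations of $(G,\rho)$ are self-financing. If $C(G)=R^*$, first mix $G$ with a small weight on the point mass at $\mu$. ∎

The condition $C(F)\le R^*$ holds for all small $\kappa$. The inefficient limit in WZ's Theorem 5.2 is thus a property of flat fees.

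### 4.3 Confidential Applications

Suppose that the certifier may also publish $m_\varnothing$, so that an applicant can look like a non-applicant. It can then pay the sender to find bad news and place that news in the silent pool. The floor disappears.

**Proposition 4.5.** *If $m_\varnothing$ may be used as a grade, then $(G,u)$ is attainable if and only if $u\ge0$.*

A rule that makes applications public therefore raises the sender's lowest attainable payoff from $0$ to exactly $\rho$.

### 4.4 Uniform Prior, Quadratic Cost Example

Take WZ's example, in which $F$ is uniform, $v(a)=a$ and $c(x)=(x-\frac12)^2$. Then
$$
R^*=\begin{cases}\frac12-\frac\kappa4,&\kappa\le1,\\[2pt] \frac1{4\kappa},&\kappa\ge1.\end{cases}
$$
WZ solve the flat-fee game in their Appendix B.10. By their solution, when $\kappa>1$ a fee just below $1/(4\kappa)$ is always paid, in every equilibrium. Corollary 4.3 shows that no mechanism guarantees more. As $\kappa\downarrow0$, however, the best flat fee earns $1/8$, whereas $R^*\to1/2$.

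Full revelation can be financed exactly when $\kappa\le\sqrt3$. Under a flat fee, no evidence is acquired once $\kappa>1$, apart from a knife-edge case.

## 5 General Information Costs

In this section $v(a)=a$. The evidence is now the sender's entire posterior $q\in\Delta[0,1]$, with mean $x(q)$, and options are indexed by $q$. A signal is a distribution $\tau$ over posteriors that average to $F$.

A **finite experiment** is a list $\pi=(\pi_0,\dots,\pi_I)$ of measurable likelihoods $\pi_i:[0,1]\to[0,1]$ that sum to one. We make two assumptions on the cost $C(\tau)\in[0,\infty]$.

**(C1)** $C$ is convex, weakly lower semicontinuous, monotone in the Blackwell order, and zero for the uninformative signal.

**(C2)** For each $I$, the cost of $(\pi_0,\dots,\pi_I)$ is finite and uniformly continuous in the $L^1(F)$ norm.

Mutual information satisfies both. So does $\int c\,d\tau$ for any weakly continuous convex $c$ with $c(F)=0$. So does the square of either cost, which need not be posterior separable.

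Consider a finite experiment whose realizations have probabilities $w_i>0$ and posterior means $x_i$. Let $G_\pi$ be the distribution of these means. The **dilution** $\pi^t$ reports realization $0$ with probability $t$ and otherwise runs $\pi$.

An average of two experiments is a garbling of the lottery between them. By (C1), therefore, $C$ is convex in the likelihoods, and $C(\pi^t)$ is convex and nonincreasing in $t$. Define
$$
MC(\pi)=\lim_{t\downarrow0}\frac{C(\pi)-C(\pi^t)}{t}\in[C(\pi),\infty],
\qquad r(\pi)=x_0+MC(\pi)-C(\pi).
$$

The distribution of posterior means no longer determines the cost. An outcome is therefore a triple $(G,e,u)$, where $e$ is the expenditure on learning. Attainability now also requires expenditure within $\varepsilon$ of $e$.

**Theorem 5.1.** *Suppose that $v(a)=a$, that posteriors are verifiable, and that (C1) and (C2) hold. The set of attainable outcomes is the closed convex hull of*
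$$
Z=\{(G_\pi,C(\pi),u):\ \pi\text{ a finite experiment with all }w_i>0,\ u\ge r(\pi)\}.
$$
*The revenue guarantee is $R^*=\sup_\pi\{\mu-x_0-MC(\pi)\}$, over the same experiments.*

The construction of Section 4 used the order on posterior means, so a different one is needed. We perturb $\pi$ so that each realization has a small set of states to itself, and the certifier accepts only the resulting posteriors. None of them can be produced more often than intended. The sender can only choose how much of each to withhold.

Realization $0$ shares a separate ladder with each other realization. If she withholds it entirely, all of the ladders become too attractive to forgo. If she submits it at all, silence must be too unattractive for the other realizations.

For posterior-separable costs, the floor again does not depend on what is learned.

**Corollary 5.2.** *Suppose in addition that $C(\tau)=\kappa\int c\,d\tau$, with $c$ convex and $c(F)=0$. For posteriors $z$ with bounded density $dz/dF$, let $D(F,z)=-c(z)-c'(z;F-z)$, where $c'$ is the one-sided directional derivative. For every finite experiment $\pi$, the outcome $(G_\pi,C(\pi),u)$ is attainable if and only if*
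$$
u\ge\rho:=\inf_z\{x(z)+\kappa D(F,z)\}.
$$
*Moreover, $R^*=\mu-\rho$.*

*Proof.* The computation in (1) gives $r(\pi)=x(z)+\kappa D(F,z)$, where $z$ is the posterior after realization $0$. Hence $u\ge\rho$ throughout $Z$.

Conversely, fix any $z$ with bounded density $g$. For small $y>0$, the experiment $(yg,(1-yg)\pi_0,\dots,(1-yg)\pi_I)$ has $r=x(z)+\kappa D(F,z)$. As $y\downarrow0$, its distribution of means tends to $G_\pi$, and its cost tends to $C(\pi)$ by (C2). Finally, revenue is $\mu-e-u$, which is maximized by taking $\pi$ uninformative and $u=\rho$. ∎

For mutual information, $c(z)=\int g\log g\,dF$ and $D(F,z)=-\int\log g\,dF$. Thus
$$
\rho=\inf_z\{\mathbb E_z[\theta]+\kappa\,\mathrm{KL}(F\,\|\,z)\}.
$$
The divergence runs in the opposite direction from the one in the cost.

If $F$ is uniform, put $h=1/(\exp(1/\kappa)-1)$. The function $g=\kappa/(\theta+h)$ integrates to one and minimizes $(\theta+h)g-\kappa\log g$ pointwise, so it attains the infimum. Substituting gives $\rho=\kappa\log((1+h)/\kappa)$, and hence
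$$
R^*=\kappa\log\Big(2\kappa\sinh\frac1{2\kappa}\Big).
$$

## 6 Discussion

Three conclusions emerge for the mechanisms studied here.

1. Covert, costly learning does not restrict what a certifier can bring to light. It restricts how little the sender can be paid.
2. In WZ's environment, the single number $\mu-\rho$ is both a monopolist's revenue guarantee and the budget for self-financed information production.
3. The sender's protection comes from the cost of her learning together with the publicity of applications. In WZ's environment it vanishes if either is removed.

The results have limits. Implementation is approximate, and closer approximations use longer ladders. The constructions use an atomless prior, which makes the prize cheap, and they use rebates. If fees must be nonnegative, the floor and the resulting upper bounds still hold, but we do not determine when they are reached. Competition among certifiers is also left open.

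## A Equilibrium Definition

Add to the mechanism one silent option for each possible piece of evidence. A **strategy** $\sigma$ is a probability measure on the resulting compact set of options whose marginal on evidence is feasible. Let $C(\sigma)$ be the cost of that marginal.

A **belief vector** $\mathbf a$ lists an action $a_k$ for each grade and for $m_\varnothing$. Each $a_k$ lies in the smallest closed interval containing the posterior means that can generate $k$. Grades that no option generates are deleted.

Let $\lambda_k$ be the probability that an option yields message $k$, and $\lambda_{\rm rev}$ the probability that it publishes the evidence. The sender's payoff is $U(\sigma,\mathbf a)=W(\sigma,\mathbf a)-C(\sigma)$, where
$$
W(\sigma,\mathbf a)=\int\Big(\sum_k\lambda_kv(a_k)+\lambda_{\rm rev}v(x)-\gamma\Big)d\sigma .
$$
The pair $(\sigma,\mathbf a)$ is an **$\varepsilon$-equilibrium** if

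1. $\sigma$ maximizes $U(\cdot,\mathbf a)$ on the set $\Sigma_\varepsilon$ of strategies that are silent with probability at least $\varepsilon$; and
2. $a_k\int\lambda_k\,d\sigma=\int x\lambda_k\,d\sigma$ for every $k$.

An **equilibrium** is a $0$-equilibrium. In an equilibrium the sender almost surely takes a best option for her evidence. Assigning best options to all other evidence gives a perfect Bayesian equilibrium.

## B Omitted Proofs

### B.1 Lemma 3.2 Proof

The proof uses only that $C$ is nonnegative, convex, lower semicontinuous, and zero without learning. It therefore also applies in Section 5.

The set $\Sigma_\varepsilon$ is convex and weakly compact. It contains the strategy $\sigma^\circ$ of learning nothing and staying silent. The function $W$ is jointly continuous and affine in $\sigma$, and $C$ does not depend on $\mathbf a$. Hence the best-response correspondence has nonempty convex values and a closed graph. So does the correspondence that assigns to $\sigma$ the belief vectors satisfying condition 2.

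A correspondence with these properties, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). Applying this to the product of the two correspondences gives an $\varepsilon$-equilibrium.

Now let $\varepsilon\downarrow0$ and pass to a subsequence with $(\sigma_\varepsilon,\mathbf a_\varepsilon)\to(\sigma,\mathbf a)$. Condition 2 holds in the limit. For any strategy $\sigma'$, the mixture $(1-\varepsilon)\sigma'+\varepsilon\sigma^\circ$ lies in $\Sigma_\varepsilon$. Since $U$ is concave in the strategy and upper semicontinuous,
$$
U(\sigma',\mathbf a)\le\liminf U(\sigma_\varepsilon,\mathbf a_\varepsilon)\le\limsup U(\sigma_\varepsilon,\mathbf a_\varepsilon)\le U(\sigma,\mathbf a).
$$
Thus $(\sigma,\mathbf a)$ is an equilibrium. Taking $\sigma'=\sigma$ shows that payoffs converge. Since $W$ is continuous, costs converge too. ∎

### B.2 Theorem 4.1 Proof

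We use two elementary facts. First, every $G\in\mathcal M(F)$ satisfies, for $0<h\le1/2$,
$$
G([0,h])\le2F([0,2h]),\qquad G([1-h,1])\le2F([1-2h,1]). \tag{3}
$$
This follows by integrating the convex functions $(2h-x)^+$ and $(x-1+2h)^+$.

Second, suppose that a signal with posterior mean $x$ is refined by revealing whether $\theta\in E$. Let $x'$ be the new posterior mean. Conditional on the original realization, $x'-x$ has mean zero and is constant on each of $E$ and $E^c$. Hence
$$
\mathbb E[|x'-x|;E^c]=\mathbb E[|x'-x|;E]\le F(E). \tag{4}
$$

For $\xi\in(0,1)$, let $\mathcal E_\xi$ be the set of $G\in\mathcal M(F)$ such that $G([0,\xi))>0$ and $G$ is the unique maximizer of $\int b\,dG$ on $\mathcal M(F)$ for some $b\in C^1[0,1]$.

**Lemma B.1.** *The closed convex hull of $\mathcal E_\xi$ is $\mathcal M(F)$.*

*Proof.* Fix $\psi\in C^1[0,1]$ and $\varepsilon>0$. By the separation theorem and the density of $C^1$ among continuous functions, it suffices to show that $\mathcal E_\xi$ meets
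$$
O=\Big\{G\in\mathcal M(F):\ G([0,\xi))>0,\ \int\psi\,dG>\max_{G'\in\mathcal M(F)}\int\psi\,dG'-\varepsilon\Big\}.
$$
This set is relatively open.

Let $N=2\|\psi'\|_\infty+1$. For $0<h<\xi/2$, choose $\chi\in C^1$ with $\mathbf 1_{[0,h]}\le\chi\le\mathbf 1_{[0,2h]}$. Suppose that $G([0,\xi))=0$, and refine $G$ by revealing whether $\theta\le h$. This raises $\int N\chi\,dG$ by at least $NF([0,h])$. By (4), it lowers $\int\psi\,dG$ by at most $(N-1)F([0,h])$. Every maximizer of $\int(\psi+N\chi)\,dG$ therefore puts mass on $[0,\xi)$. By (3), all of these maximizers lie in $O$ when $h$ is small.

The set of maximizers is upper hemicontinuous in the objective. Hence the maximizers of $\int b\,dG$ lie in $O$ for all $b$ near $\psi+N\chi$.

Mazur's theorem states that a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set (Phelps, 1993, Theorem 1.20). Apply it to $b\mapsto\max_G\int b\,dG$ on $C^1[0,1]$. Each maximizer is a subgradient, so the maximizer is unique at a point of differentiability. Such a point near $\psi+N\chi$ gives an element of $\mathcal E_\xi\cap O$. ∎

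**The mechanism.** The attainable set is closed, so we may take $u>\rho$. Choose $0<\ell<\ell'<1$ such that
$$
s:=u-\kappa D(\mu,\ell)>v(\ell').
$$
Set
$$
d=\kappa\big(c'(\ell')-c'(\ell)\big)>0,\qquad M=1+d+\kappa D(0,\ell)/\ell,\qquad H=M+3 .
$$
Fix $\xi\in(0,1)$ and $G^*\in\mathcal E_\xi$, with associated function $b$. After a positive affine transformation of $b$, we have $0\le b\le\xi$ and $\|b'\|_\infty<d$. Let $B(x)=s+\kappa D(x,\ell)+b(x)$.

Mechanism $n$ has one $n$-ladder and two kinds of option.

* Any $x$ may buy any grade $k$ for the fee $\gamma_n(k,x)-B(x)$.
* Any $x\ge1-1/n$ may instead claim the prize. She is paid $B(x)+H$ and receives a uniformly random grade.

Define the **score** of a choice at $x$ to be its expected value of $v(a)$, less the fee, less $\kappa D(x,\ell)$. For every feasible $G$ we have $\kappa\int D(x,\ell)\,dG=C(G)+\kappa D(\mu,\ell)$. The sender's payoff is therefore her expected score plus $\kappa D(\mu,\ell)$. The scores are as follows.

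| Choice | Score |
|---|---|
| best grade | $L(x)+s+b(x)$ |
| prize | between $H+s+b(x)$ and $H+1+s+b(x)$ |
| silence | $v(a_\varnothing)-\kappa D(x,\ell)$ |

The prize is strictly best whenever it is available. Fix any equilibrium of mechanism $n$.

**Step 1.** *If silence has positive probability, it occurs at a single $z\in(\ell',1-1/n)$, and almost all applicants have $x\ge z$.*

As in Lemma 3.1, silence occurs at a single $z$, and $a_\varnothing=z$. The prize is unavailable there, so $z<1-1/n$. Since silence is optimal at $z$,
$$
v(z)-\kappa D(z,\ell)\ge L(z)+s+b(z)>v(\ell').
$$
Hence $z>\ell'$. Because $L$ is nondecreasing, an applicant with $x<z$ scores at most $L(z)+s+b(z)+\|b'\|_\infty(z-x)$. This is strictly less than
$$
A(x):=v(z)-\kappa D(z,\ell)+\kappa\big(c'(z)-c'(\ell)\big)(z-x).
$$

Suppose that such applicants have mass $m>0$ and mean $\hat x$, and let $y$ be the silent mass. Pool a fraction $t$ of them with $z$, and stay silent at the pooled realization. The total score from silence becomes
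$$
(y+tm)\Big[v(z)-\kappa D\Big(\frac{yz+tm\hat x}{y+tm},\ell\Big)\Big].
$$
Its derivative at $t=0$ is $mA(\hat x)$. Since $A$ is affine, this strictly exceeds the total score of those applicants. The deviation is profitable for small $t$, a contradiction.

**Step 2.** *The prize is claimed with positive probability.*

Otherwise $x<1-1/n$ almost surely. Let the sender also learn whether $\theta\in E=[1-1/n,1]$. On $E$ she claims the prize. Her old score was at most $2+s$ and her new one is at least $H+s$, so she gains at least $(H-2)F(E)$.

On $E^c$ she buys the same grade as before, or stays silent if she did so before. Her new evidence satisfies $x'\le x$. The score of a fixed grade falls by at most $(1+d)(x-x')$.

If she was silent, then $x=z>\ell$ by Step 1. The score of silence does not fall when $x'\ge\ell$. When $x'<\ell$, convexity gives $D(x',\ell)\le D(0,\ell)(\ell-x')/\ell$. In all cases the loss is at most $M(x-x')$.

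By (4), the expected loss is at most $MF(E)$, which is less than $(H-2)F(E)$. This is a contradiction.

**Step 3.** *Silence has probability zero.*

Suppose not. By Steps 1 and 2, grade $0$ is on path and all of its holders have $x\ge z$. Hence $a_0\ge z$. Buying grade $0$ at $z$ then scores at least $v(z)+s>v(z)$, which beats silence.

**Step 4.** *The limit.*

Take any equilibrium of each mechanism $n$. Let $G_n$ be its distribution of evidence, $L_n$ its ladder value, and $p_n$ the probability of the prize. By (3), $p_n\to0$. By Steps 2 and 3 and Lemma 4.2, $\mathbb E|a-x|\to0$.

The sender could acquire $G^*$ and always buy a best grade. By (2), her expected score $S_n$ therefore satisfies
$$
L_n(0)+s+\int b\,dG^*\ \le\ S_n\ \le\ L_n(0)+s+\int b\,dG_n+\frac2n+(H+1)p_n .
$$
Since $G^*$ is the unique maximizer of $\int b\,dG$ on the compact set $\mathcal M(F)$, it follows that $G_n\to G^*$.

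The distribution of $a$ also tends to $G^*$, and $G^*([0,\xi))>0$. For large $n$, some buyers therefore obtain an action $a<\xi$. Hence $L_n(0)\le v(\xi)$, and the sender's payoff lies in $[u,\ u+v(\xi)+\xi+o(1)]$.

These conclusions hold along every sequence of equilibria, and therefore uniformly over equilibria.

Finally, take any $G\in\mathcal M(F)$ and $\varepsilon>0$. Choose $\xi$ with $v(\xi)+\xi<\varepsilon$. By Lemma B.1, some finite mixture of elements of $\mathcal E_\xi$ is within $\varepsilon/2$ of $G$. For large $n$, the corresponding lottery over mechanisms meets all three requirements of attainability. ∎

### B.3 Proposition 4.5 Proof

Equilibria exist by the fixed-point argument in B.1. The sender can secure $0$ by learning nothing and staying silent, which proves necessity.

For $u>0$, use the mechanism of B.2 with $\ell=\mu$, $s=u$ and $d=1$, and let grade $0$ be $m_\varnothing$. Buying grade $0$ yields the same message as not applying, and pays $B(x)>0$. The sender therefore always applies. Steps 1 and 3 are not needed, and Steps 2 and 4 go through unchanged. The case $u=0$ follows because the attainable set is closed. ∎

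### B.4 Theorem 5.1 Proof

We show that every mechanism has an equilibrium whose triple $(G,e,u)$ lies in the closure $\overline Z$, and that every point of $Z$ is attainable. This gives the characterization. It also gives $R^*$, because revenue in any equilibrium is $\mu-e-u$.

**Necessity.** Take an $\varepsilon$-equilibrium with $\varepsilon>0$, payoff $u$, and response $\alpha$ to silence. Pool its silent realizations into one, labeled $0$. By monotonicity of $C$, the result is again an $\varepsilon$-equilibrium. Let $\tau$ be its signal, and let $\tau^t$ be the dilution of $\tau$ toward realization $0$. The deviation in Lemma 3.1 gives, for $t\in(0,1)$,
$$
0\le\frac{C(\tau)-C(\tau^t)}{t}\le u+C(\tau)-\alpha . \tag{5}
$$

Construct finite experiments $\pi_{(j)}$ by keeping realization $0$ and pooling the other posteriors over finite partitions of $\Delta[0,1]$ whose mesh tends to zero. For each $t\in[0,1)$, the experiments $\pi_{(j)}^t$ are garblings of $\tau^t$ that converge weakly to it. By (C1), $C(\pi_{(j)}^t)\to C(\tau^t)$.

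The function $\varphi_j(t)=C(\pi_{(j)}^t)$ is convex and nonincreasing. Therefore
$$
MC(\pi_{(j)}^t)=-(1-t)\varphi_j'(t+)\le\frac{\varphi_j(0)-\varphi_j(t)}{t}.
$$
Let $\alpha_t$ be the mean of realization $0$ under $\tau^t$. By (5),
$$
\limsup_j r(\pi_{(j)}^t)\le u+(\alpha_t-\alpha)+\big(C(\tau)-C(\tau^t)\big).
$$
Both brackets vanish as $t\downarrow0$, the second by (5). Hence the triple of the $\varepsilon$-equilibrium lies in $\overline Z$. By Lemma 3.2, so does the triple of some equilibrium.

**Sufficiency.** Fix $\pi$ and $u>r(\pi)$. The case of equality follows by closedness. We may assume $I\ge1$, splitting the single realization in two if necessary. Put
$$
s=u+C(\pi)-MC(\pi)>x_0,
$$
and fix $0<\eta\le\min\{1,(s-x_0)/3\}$.

*A bound on cost savings.* For $\nu\in[0,1]^{I+1}$, let $\pi[\nu]$ be the experiment with likelihoods $(1-\nu_i)\pi_i$, for $i=0,\dots,I$, and one further likelihood $\sum_i\nu_i\pi_i$. Let $\Gamma(\nu)=C(\pi[\nu])$. This function is continuous, convex, and nonincreasing in each coordinate. Moreover, $\Gamma(0)=C(\pi)$ and
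$$
\Gamma(1,t,\dots,t)=C(\pi^t)\ge C(\pi)-t\,MC(\pi).
$$

Separate the epigraph of $\Gamma(1,\cdot)$ from the segment $\{((t,\dots,t),\,C(\pi)-t\,MC(\pi)):t\in[0,1]\}$. The separating hyperplane is not vertical, because the diagonal meets the interior of the cube. It is thus the graph of an affine minorant of $\Gamma(1,\cdot)$. This minorant equals $C(\pi)$ at the origin and has slope $-MC(\pi)$ along the diagonal. Hence there are numbers $\beta_1,\dots,\beta_I$ that sum to $MC(\pi)$ and, with $\beta_0=0$, satisfy
$$
\Gamma(\nu)\ge\Gamma(1,\nu_1,\dots,\nu_I)\ge\Gamma(0)-\sum_i\beta_i\nu_i . \tag{6}
$$

*The perturbed experiment.* For large $n$, choose disjoint intervals $E_0,\dots,E_I\subset[0,1/n]$ of positive length, and let $E_*=[1-1/n,1]$. Define $\tilde\pi_i$ to be $1$ on $E_i$, $0$ on the other $I+1$ intervals, and $\pi_i$ elsewhere. Let $\tilde\pi_*=\mathbf 1_{E_*}$.

Write $\tilde w_i$, $q_i$ and $\tilde x_i$ for the probabilities, posteriors and means of this experiment. Then $\tilde w_*\to0$. For $i\le I$ we have $\tilde w_i\to w_i$ and $\tilde x_i\to x_i<1$, so eventually $\tilde x_i\le1-1/n$. Define $\tilde\pi[\nu,\nu_*]$ as above. By (C2),
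$$
\zeta_n:=\sup_{\nu,\nu_*}\big|C(\tilde\pi[\nu,\nu_*])-\Gamma(\nu)\big|\to0 . \tag{7}
$$

*The mechanism.* There are $I$ disjoint $n$-ladders, with value functions $L_1,\dots,L_I$. Only the following posteriors may apply.

* Posterior $q_i$, for $1\le i\le I$, chooses a grade $k$ of ladder $i$. She pays $\gamma_n(k,\tilde x_i)$ and receives the rebate $s-\min\{\tilde x_0,\tilde x_i\}+\beta_i/\tilde w_i$.
* Posterior $q_0$ names one grade $k_i$ in each ladder. Each named grade is issued with probability $\eta/(2I)$, and otherwise her evidence is published. She pays $\frac{\eta}{2I}\sum_i\gamma_n(k_i,\tilde x_0)$ and receives the rebate $s-\eta-\tilde x_0$.
* Posterior $q_*$ is paid $2+2\zeta_n/\tilde w_*$ and receives a grade drawn uniformly from all of the ladders.

For $0\le i\le I$, the best payoff from submitting $q_i$ is $U_i=N_i+\beta_i/\tilde w_i$, where
$$
N_0=s-\eta+\frac\eta2\Big(\frac1I\sum_{i=1}^IL_i(\tilde x_0)-\tilde x_0\Big),\qquad
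N_i=s+L_i(\tilde x_i)-\min\{\tilde x_0,\tilde x_i\}\quad(i\ge1).
$$
By (2), $s-3\eta/2\le N_0\le s-\eta/2$. In particular, $N_0-\tilde x_0\ge\eta$ for large $n$. Let $U_*$ be the payoff from submitting $q_*$.

*The sender's problem.* Fix an equilibrium, and let $\alpha$ be the response to silence. If $q_i$ is submitted with probability $m$, then $m\,q_i(E_i)\le F(E_i)$. Since $q_i(E_i)=F(E_i)/\tilde w_i$, we have $m\le\tilde w_i$. The same holds for $i=*$. Write $m=(1-\nu_i)\tilde w_i$ and $y_i=\nu_i\tilde w_i$.

Pooling all silent realizations yields exactly $\tilde\pi[\nu,\nu_*]$ and weakly lowers the cost. The equilibrium expenditure is therefore $C(\tilde\pi[\nu,\nu_*])$, and $(\nu,\nu_*)$ maximizes
$$
\sum_{i\in\{0,\dots,I,*\}}\big[(\tilde w_i-y_i)U_i+y_i\alpha\big]-C(\tilde\pi[\nu,\nu_*]) \tag{8}
$$
over the cube.

**Step 1.** *Every grade is on path.*

If $\nu_*=1$, switching to $\nu_*=0$ raises the sum in (8) by at least $\tilde w_*+2\zeta_n$. By (7), it raises the cost by at most $2\zeta_n$. Hence $\nu_*<1$, and every grade is issued.

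All holders of grades in ladder $i$ have means of at least $\min\{\tilde x_0,\tilde x_i\}$. Therefore $L_i\ge\min\{\tilde x_0,\tilde x_i\}$ and $N_i\ge s$ for $i\ge1$.

**Step 2.** *The probability of silence tends to zero.*

The sender could set $\nu=0$ while keeping $\nu_*$ fixed. By (6), (7) and (8),
$$
\sum_{i=0}^Iy_i(N_i-\alpha)\le2\zeta_n . \tag{9}
$$
Bayes' rule gives $\sum_{i=0}^Iy_i(\alpha-\tilde x_i)=y_*(\tilde x_*-\alpha)\le\tilde w_*$. Adding this to (9) yields
$$
\sum_{i=0}^Iy_i(N_i-\tilde x_i)\le2\zeta_n+\tilde w_* . \tag{10}
$$

Suppose that $\nu_0=1$. Then only $q_i$ and $q_*$ hold grades in ladder $i$, so $L_i\ge\tilde x_i$. For large $n$ this gives $N_i-\tilde x_i\ge s-\tilde x_0\ge\eta$ for every $i\ge1$. The left side of (10) is then at least $\eta\tilde w_0$, which is impossible for large $n$.

Hence $\nu_0<1$. Raising $\nu_0$ weakly lowers the cost, so optimality requires $\alpha\le N_0\le s-\eta/2$. Now (9) and Step 1 give
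$$
\frac\eta2\sum_{i=1}^Iy_i\le2\zeta_n .
$$
Since $N_i-\tilde x_i\ge-1$, inequality (10) gives $\eta y_0\le2\zeta_n+\tilde w_*+\sum_{i=1}^Iy_i$. Every $y_i$ therefore tends to zero, and so does $y_*\le\tilde w_*$.

**Step 3.** *The limit.*

Take any sequence of equilibria. By Step 2, the distribution of posterior means tends to $G_\pi$, and expenditure tends to $\Gamma(0)=C(\pi)$. Lemma 4.2 applies to ladder $i$, with buyers $q_0$ and $q_i$ and winner $q_*$. Hence $\mathbb E|a-x|\to0$.

Both buyers receive grades of ladder $i$ with probabilities bounded away from zero. A buyer's value $L_i$ is at most the action that her grade induces. Thus $\limsup L_i(\tilde x_0)\le x_0$ and $\limsup L_i(\tilde x_i)\le x_i$. Together with (2) and Step 1, this shows that $L_i\to\min\{x_0,x_i\}$ uniformly. Therefore $N_i\to s$ for $i\ge1$.

The contribution of $q_*$ to (8) lies between $0$ and $3\tilde w_*+2\zeta_n$. The sender's payoff is consequently
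$$
s+w_0(N_0-s)+\sum_i\beta_i-C(\pi)+o(1)=u+w_0(N_0-s)+o(1).
$$
Since $|N_0-s|\le3\eta/2$ and $\eta$ can be taken arbitrarily small, $(G_\pi,C(\pi),u)$ is attainable. ∎
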